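# A Subdifferential for which the Composition Qualification is Necessary

Claude

*Autonomous unpublished manuscript*

**Abstract**

On every infinite-dimensional separable Banach space we construct a densely defined subdifferential $T$ such that, for each nonzero bounded linear operator $A$ from a Banach space, $A^*\circ T\circ A$ is maximal monotone exactly when the range of $A$ has finite codimension. For this one operator the classical qualification for the chain rule is necessary as well as sufficient. We also construct a maximal monotone operator on separable Hilbert space whose finite-dimensional sections are all finite sets, even after relaxation through the Fitzpatrick function.

*2020 Mathematics Subject Classification:* 47H05, 46N10, 49J52, 47A53.

*Keywords and Phrases:* Maximal monotone operators, subdifferential, chain rule, constraint qualification, Fitzpatrick function.

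## 1 Introduction

Let $T$ be a maximal monotone operator on a Banach space $X$ and let $A:Z\to X$ be bounded and linear. The composition $T_A:=A^*\circ T\circ A$ is maximal under the qualification

$$0\in\operatorname{core}(\operatorname{co}\operatorname{dom}T-\operatorname{range}A),\tag{1}$$

provided $T$ is a subdifferential [19] or $Z$ is reflexive ([2], [6, Thm 19]). When $A$ embeds a subspace we call $T_A$ a *section* of $T$.

Eberhard and Borwein [6] sought to extend Rockafellar's sum theorem [16] to all Banach spaces by finding maximal sections on finite-dimensional subspaces that cover $X$. As (1) need not hold there, they formed a relaxed section from the Fitzpatrick function. They claimed that it is maximal [6, Thm 33] and that it agrees with the ordinary section [6, Prop. 34 and proof of Thm 39].

Yang [18] has since disproved the general sum theorem, and Boţ [3] has simplified the example. These nonreflexive examples do not say how much of the reduction survives for subdifferentials or in Hilbert space, where the sum theorem is true. One bad section is easy to find: take the normal cone of a disc and a tangent line. The reduction, however, is free to choose its subspaces.

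In Theorem 10 we show that there may be no choice beyond those given by (1). Every infinite-dimensional separable $X$ carries a densely defined subdifferential $T$ such that, for all Banach spaces $Z$ and all nonzero $A:Z\to X$,

$$T_A\text{ is maximal}\iff (1)\text{ holds}\iff\operatorname{codim}\operatorname{range}A<\infty.$$

The range is not assumed closed, and separability cannot be dropped. The domain of $T$ is linearly independent, so a section of dimension $n$ has at most $n$ points. In Theorem 14 we give a second operator, on Hilbert space, whose relaxed sections obey the same bound. Thus each of the two claims from [6] can fail in Hilbert space on all the finite-dimensional subspaces meeting the domain at once.

The closest earlier results are of two kinds. Stenger and Nudelman proved that compression to a subspace of finite codimension preserves, respectively, self-adjoint and densely defined maximal dissipative linear operators (see [5]). No such operator admits a converse, since its sections on finite-dimensional subspaces of its domain are maximal. On the nonlinear side, Read [14] renormed $c_0$ so that, as Rmoutil [15] showed, the range of the duality map contains no plane. Martín [11] made that range meet each plane in at most two lines. From Read we borrow the idea of attaching rapidly decreasing weights to an enumeration of rational functionals. Those results concern finitely many points at a time. To treat arbitrary operator ranges we need an estimate along every curve in the domain.

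## 2 Notation and Preliminaries

All spaces are real, and operators are identified with their graphs. Codimension is algebraic. An operator between Banach spaces whose range has finite codimension has closed range.

For a proper lower semicontinuous convex function $\varphi$ on a Banach space we use the following standard facts [13]. The operator $\partial\varphi$ is maximal monotone, and its domain is dense in $\operatorname{dom}\varphi$. If $\varphi$ is bounded below, it has subgradients of arbitrarily small norm. Finally, $\partial(\varphi+k)=\partial\varphi+\partial k$ for finite continuous convex $k$.

We also use two classical theorems.

* **Weyl's theorem** [9, Ch. 1]. If a real polynomial $p$ has an irrational coefficient other than its constant term, then the Cesàro means of $\mathrm e(2\pi p(m))$ tend to zero, where $\mathrm e(t):=\exp(\sqrt{-1}\,t)$.
* **The sum theorem for dimension zero** [8, Ch. II]. Suppose a metric space is a countable union of compact sets, none containing a connected set with more than one point. Then the space contains no such connected set.

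### 2.1 Compositions and Sections

The Fitzpatrick function of a maximal monotone operator $T$ is

$$\mathcal F_T(x,x^*):=\langle x,x^*\rangle+\sup_{(y,y^*)\in T}\langle x-y,y^*-x^*\rangle.$$

It is convex and majorizes the pairing, with equality exactly on $T$.

**Definition 1** For a continuous affine map $\Phi z=x_0+Az$ from a Banach space $Z$ to $X$, put $T_\Phi:=A^*\circ T\circ\Phi$. If $\Phi$ is the embedding of a closed subspace $Y$, we write $T_Y$. The *relaxed section* of $T$ on $Y$ is

$$Q_Y(T):=\Big\{(y,y^*)\in Y\times Y^*\ \Big|\ \inf_{x^*|_Y=y^*}\mathcal F_T(y,x^*)=\langle y,y^*\rangle\Big\}.$$

The set $Q_Y(T)$ is monotone and contains $T_Y$. It is the operator $Q_A$ of [6] when the summand whose domain has interior is zero.

If $T=\partial f$, then always $T_\Phi\subseteq\partial(f\circ\Phi)$. For proper lower semicontinuous convex $f$, the chain rule [19, Thm 2.8.3] states that

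$$0\in\operatorname{core}(\operatorname{dom}f-\Phi(Z))\quad\Longrightarrow\quad\partial(f\circ\Phi)=T_\Phi.\tag{2}$$

### 2.2 Plan of the Argument

The proof of Theorem 10 runs as follows.

1. Section 3 collects two tools that replace the resolvent when $Z$ is not reflexive.
2. Section 4 defines a smooth convex function $g$ on $\ell^\infty$. Along any nontrivial bounded curve, the late coordinates of $\nabla g$ oscillate at widely separated frequencies, so they cannot cancel one another.
3. In Section 5 we obtain $T$ by transferring $\nabla g$ to $X^*$ and inverting. If $T_\Phi$ is maximal, Baire's theorem and Section 3 give a curve in $\Phi(Z)\cap\operatorname{dom}T$ on which $T$ is bounded. The oscillation then forces $\ker A^*$ to be finite-dimensional.
4. The same estimate shows that a piece of the graph of $T_\Phi$ has a nearly finite-dimensional projection on $Z/\ker A$. This forces $A$ to have closed range.

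Section 6 treats relaxed sections.

## 3 Some Properties of Subdifferential Graphs

In this section $\varphi$ is a proper lower semicontinuous convex function on a Banach space $Z$. We give the graph $\mathcal G$ of $\partial\varphi$ the complete metric induced by the norm $\max\{\|z\|,\|z^*\|\}$.

Veselý [17] proved that $\operatorname{dom}\partial\varphi$ is path connected, using a version of Georgiev's parametric variational principle [7]. We need a local form and prove it by the same method.

**Lemma 2** *Suppose $(z_0,z_0^*),(z_1,z_1^*)\in\mathcal G$ are at distance at most $r>0$. Then there are points $(\zeta(s),\zeta^*(s))\in\mathcal G$, $0\le s\le1$, within $4r$ of $(z_0,z_0^*)$, such that $\zeta$ is a continuous path from $z_0$ to $z_1$.*

**Proof.** After translating and subtracting an affine function, we may assume $(z_0,z_0^*)=(0,0)$ and $\varphi\ge\varphi(0)=0$. Then $\varphi(z_1)\le\langle z_1,z_1^*\rangle\le r^2$. Put $\varphi^0_s:=\varphi$ and $\zeta_0(s):=sz_1$. We define

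$$\varphi_s^{k+1}:=\varphi_s^k+2^{-k}r\,\|\cdot-\zeta_k(s)\|,$$

choosing inductively continuous paths $\zeta_k$ from $0$ to $z_1$ with

$$\varphi_s^k(\zeta_k(s))\le\inf\varphi_s^k+4^{-k}r^2.\tag{3}$$

For $k=0$ this holds by convexity. Let $k\ge1$ and $\delta:=4^{-k}r^2/3$. Note that $0$ minimizes $\varphi_0^k$, and that $z_1$ minimizes $\varphi_1^k$ because $\|z_1^*\|\le r$. Partition $[0,1]$ so finely that $\varphi_s^k\le\varphi_{s'}^k+\delta$ whenever $s,s'$ lie in one subinterval. Choose $\delta$-minimizers at the nodes, using $0$ and $z_1$ at the ends. They remain $3\delta$-minimizers on the adjacent subintervals, so linear interpolation gives (3).

By (3), omitting the argument $s$ of the paths,

$$\varphi_s^k(\zeta_{k+1})+2^{-k}r\|\zeta_{k+1}-\zeta_k\|\le\varphi_s^k(\zeta_k)+4^{-k-1}r^2\le\varphi_s^k(\zeta_{k+1})+\tfrac54\,4^{-k}r^2.$$

Hence $\|\zeta_{k+1}-\zeta_k\|\le\frac54\,2^{-k}r$, and $\zeta_k$ converges uniformly to a path $\zeta$ with $\|\zeta(s)\|\le4r$.

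The increasing limit $\varphi_s^\infty$ of the $\varphi_s^k$ is the sum of $\varphi$ and a $2r$-Lipschitz convex function. For each $k$,

$$\varphi_s^k(\zeta(s))\le\liminf_l\varphi_s^l(\zeta_l(s))\le\inf\varphi_s^\infty.$$

So $\zeta(s)$ minimizes $\varphi_s^\infty$, and $\varphi$ has a subgradient $\zeta^*(s)$ there of norm at most $2r$. ∎

The second tool is a standard approximate form of Minty's theorem.

**Lemma 3** *Suppose $(z_0,z_0^*)\in\mathcal G$, $v^*\in Z^*$ and $0<\eta<\|v^*\|$. Then there is $(z,z^*)\in\mathcal G$, within $4\|v^*\|$ of $(z_0,z_0^*)$, such that $t:=\|z-z_0\|$ satisfies*

$$t^2\le\langle z-z_0,v^*\rangle+\eta t,\qquad\|z^*-z_0^*-v^*\|\le t+\eta.\tag{4}$$

*In particular, $\mathcal G$ has no isolated point if $Z\ne\{0\}$.*

**Proof.** The function $\varphi-z_0^*-v^*+\frac12\|\cdot-z_0\|^2$ is bounded below. So there are $(z,z^*)\in\mathcal G$ and $j\in Z^*$ with

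$$\|j\|=t,\qquad\langle z-z_0,j\rangle=t^2,\qquad\|z^*-z_0^*-v^*+j\|\le\eta.$$

Together with $\langle z-z_0,z^*-z_0^*\rangle\ge0$, this gives (4). It follows that $t\le2\|v^*\|$ and $\|z^*-z_0^*\|\le4\|v^*\|$. Since $\eta<\|v^*\|$, (4) also shows that $(z,z^*)\ne(z_0,z_0^*)$. ∎

## 4 A Convex Function with an Oscillating Gradient

List the finitely supported rational vectors of the unit ball of $\ell^1$ as $L_1,L_2,\dots$, inserting zeros so that $L_i$ is supported in $\{1,\dots,i\}$. We regard them as functionals on $\ell^\infty$. On any finite subset of $\ell^\infty$, some $L_i$ is injective. Put

$$\sigma(t):=\sin(t+\pi/4),\qquad\lambda_m:=m^3+\sqrt2\,m,\qquad\beta_m:=2^{-m^2},$$

and define $\varepsilon_1:=1$ and $\varepsilon_m:=\varepsilon_{m-1}\beta_{m-1}\beta_m/(8\lambda_m^2)$. Then

$$\sum_{m>n}\frac{\varepsilon_m\lambda_m^2}{\beta_m}=\frac18\sum_{m\ge n}\varepsilon_m\beta_m\le\frac14\varepsilon_n\beta_n.\tag{5}$$

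For $h\in\ell^\infty$ let

$$u_m(h):=\sum_{i=1}^{m-1}2^{-mi}\sigma(\lambda_mL_ih),\qquad\psi_m(h):=\frac{\beta_m}2h_m^2+\frac{\sin(\beta_mh_m)}{\beta_m}\,u_m(h),$$

$$g(h):=\sum_{m\ge1}\varepsilon_m\psi_m(h).$$

**Lemma 4** *The function $g$ is twice continuously differentiable, and*

$$g''(h)(k,k)\ge\frac16\sum_m\varepsilon_m\beta_mk_m^2.\tag{6}$$

*Its gradient $\nabla g=(\partial_mg)_m$ takes values in $\ell^1$ and is weak\*-to-norm continuous on bounded sets. For $m>i\ge1$,*

$$\Big|\partial_mg(h)-\varepsilon_m\sum_{j=1}^i2^{-mj}\sigma(\lambda_mL_jh)\Big|\le(2\|h\|+3)\,\varepsilon_m2^{-m(i+1)}.\tag{7}$$

**Proof.** The function $u_m$ depends only on $h_1,\dots,h_{m-1}$. We have $u_1=0$, and $\sum_{i\ge1}2^{-mi}\le\frac13$ for $m\ge2$. So with $\kappa_m:=(\sum_{n<m}k_n^2)^{1/2}$,

$$|u_m|\le\tfrac13,\qquad\|u_m'\|\le\tfrac13\lambda_m,\qquad\|u_m''\|\le\tfrac13\lambda_m^2,$$

$$|u_m'k|\le\tfrac13\lambda_m\kappa_m,\qquad|u_m''(k,k)|\le\tfrac13\lambda_m^2\kappa_m^2.$$

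By (5), the series for $g$ and for its first two derivatives converge uniformly on bounded sets. Each term depends on finitely many coordinates, so the differentiability and continuity assertions follow. Next,

$$\begin{aligned}\psi_m''(k,k)&=\beta_m\big(1-\sin(\beta_mh_m)u_m\big)k_m^2+2\cos(\beta_mh_m)\,k_m\,u_m'k+\frac{\sin(\beta_mh_m)}{\beta_m}u_m''(k,k)\\&\ge\frac23\beta_mk_m^2-\frac23\lambda_m|k_m|\kappa_m-\frac{\lambda_m^2\kappa_m^2}{3\beta_m}\ \ge\ \frac13\beta_mk_m^2-\frac{2\lambda_m^2\kappa_m^2}{3\beta_m}.\end{aligned}$$

Multiplying by $\varepsilon_m$, summing and using (5) gives (6). Finally,

$$\partial_mg(h)=\varepsilon_m\big(\beta_mh_m+\cos(\beta_mh_m)u_m(h)\big)+\sum_{n>m}\varepsilon_n\frac{\sin(\beta_nh_n)}{\beta_n}\partial_mu_n(h).$$

By (5) and $|1-\cos t|\le|t|$, this differs from $\varepsilon_mu_m(h)$ by at most $(2\|h\|+1)\varepsilon_m\beta_m$. For $m>i$ we have $\beta_m\le2^{-m(i+1)}$ and $\sum_{j>i}2^{-mj}\le2\cdot2^{-m(i+1)}$, which gives (7). ∎

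The next estimate is the basis of the main theorem. Its proof uses the familiar near orthogonality of exponentials with widely spaced frequencies, as in Ingham's inequalities.

**Lemma 5** *Suppose $S\subseteq\ell^\infty$ is bounded, weak\* connected and has more than one point. Let $i$ be the least index for which $L_i$ is nonconstant on $S$. Then there is $N\ge i$ such that every $w\in\ell^\infty$ with $w_1=\dots=w_N=0$ satisfies*

$$\sup_m\varepsilon_m2^{-mi}|w_m|\le4\sup_{h,h'\in S}\langle\nabla g(h)-\nabla g(h'),w\rangle.\tag{8}$$

**Proof.** Let $R$ bound the norms in $S$. By connectedness, $L_i(S)$ contains a compact interval $I$ of positive length $|I|$. Choose $N\ge i$ with

$$\frac{2\pi}{\lambda_N}\le\frac{|I|}2,\qquad\frac4{N|I|}+2(2R+3)2^{-N}\le\frac14.\tag{9}$$

Given a nonzero $w$ as in the statement, put $c_m:=\varepsilon_m2^{-mi}w_m$. This sequence is summable, so $\gamma:=\sup_m|c_m|$ equals $|c_p|$ for some $p>N$. Let $P(t):=\sum_{m>N}c_m\sigma(\lambda_mt)$. Since $L_1,\dots,L_{i-1}$ are constant on $S$, (7) gives, for $h,h'\in S$,

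$$\big|\langle\nabla g(h)-\nabla g(h'),w\rangle-P(L_ih)+P(L_ih')\big|\le2(2R+3)2^{-N}\gamma.\tag{10}$$

Take an interval $J\subseteq I$ with $|J|\ge|I|/2$ that consists of whole periods of $\sigma(\lambda_p\,\cdot)$. On $J$ this function has integral $0$ and its square has integral $|J|/2$. For $m\ne p$ we have $|\lambda_m-\lambda_p|\ge m^2$. Since $2\sigma(a)\sigma(b)=\cos(a-b)+\sin(a+b)$,

$$\Big|\int_J\sigma(\lambda_mt)\sigma(\lambda_pt)\,dt\Big|\le\frac1{|\lambda_m-\lambda_p|}+\frac1{\lambda_m+\lambda_p}\le\frac2{m^2}.$$

Therefore

$$\max_IP-\min_IP\ge\frac1{|J|}\Big|\int_J\big(P(t)-\min_IP\big)\sigma(\lambda_pt)\,dt\Big|\ge\gamma\Big(\frac12-\frac4{N|I|}\Big).$$

By (9) and (10), the supremum on the right of (8) is at least $\gamma/4$. ∎

**Lemma 6** *If $h^1,\dots,h^n\in\ell^\infty$ are distinct, then $\nabla g(h^1),\dots,\nabla g(h^n)$ are linearly independent.*

**Proof.** Suppose $\sum_jc_j\nabla g(h^j)=0$ and put $q_i(\lambda):=\sum_jc_j\sigma(\lambda L_ih^j)$. We show by induction that every $q_i$ vanishes identically.

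If $q_1,\dots,q_{i-1}$ vanish, then (7) gives $q_i(\lambda_m)=O(2^{-m})$. Write $q_i(\lambda)=\sum_\tau b_\tau\mathrm e(\tau\lambda)$, a finite sum over distinct real $\tau$. For $\tau\ne0$, one of $\tau/2\pi$ and $\sqrt2\,\tau/2\pi$ is irrational, so by Weyl's theorem the Cesàro means of $\mathrm e(\tau\lambda_m)$ tend to zero. Hence each $b_\tau$ is the Cesàro limit of $q_i(\lambda_m)\mathrm e(-\tau\lambda_m)$, which is zero.

Now choose $i$ so that the numbers $t_j:=L_ih^j$ are distinct. The even and odd parts of $q_i$ vanish, so $\sum_jc_j\mathrm e(\lambda t_j)=0$ for all $\lambda$. Thus every $c_j$ is zero. ∎

## 5 Conditions for Maximality of a Composition

Let $X$ be an infinite-dimensional separable Banach space. By Markushevich's theorem [10, §1.f], there are unit vectors $e_m\in X$ that have dense span and admit biorthogonal functionals. Define $E:\ell^1\to X$ by $E\xi:=\sum_m\xi_me_m$. Then $\|E\|=1$, and both $E$ and $E^*$ are injective. Put

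$$G:=g\circ E^*,\qquad f(x):=\sup_{x^*\in X^*}\{\langle x,x^*\rangle-G(x^*)\},\qquad T:=\partial f.\tag{11}$$

**Proposition 7** *The function $f$ is proper, lower semicontinuous and convex, and $f^*=G$. The operator $T$ is single-valued, and its domain $D$ is dense and linearly independent. Each set $D_n:=\{x\in D\mid\|Tx\|\le n\}$ is compact, and $T$ is norm-to-weak\* continuous on it.*

**Proof.** By Lemma 4, $G$ is strictly convex and differentiable, with

$$\nabla G(x^*)=E\nabla g(E^*x^*)\in X.$$

So $G$ is a supremum of weak\* continuous affine functions. Hence $f$ is proper, $f^*=G$, and $T$ is the inverse of the injective map $\nabla G$. Lemma 6 shows that $D=\nabla G(X^*)$ is linearly independent. By Lemma 4, $\nabla G$ is a continuous bijection, hence a homeomorphism, from the weak\* compact ball of radius $n$ onto $D_n$.

For $x^*\ne0$, (6) gives $\langle\nabla G(tx^*),x^*\rangle\to\infty$ as $t\to\infty$. So the convex set $\operatorname{dom}f$ lies in no closed half-space. It is therefore dense, and so is $D$. ∎

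**Proposition 8** *If a connected subset of $D$ has more than one point, then its closed affine hull has finite codimension.*

**Proof.** Call the hull $Y$. By the sum theorem for dimension zero, some $D_n\cap Y$ contains a connected set $\Gamma$ with more than one point. Apply Lemma 5 to $S:=E^*T(\Gamma)$. If $x^*$ is constant on $Y$ and vanishes at $e_1,\dots,e_N$, then (8) gives $E^*x^*=0$, so $x^*=0$. Thus the functionals constant on $Y$ form a space of dimension at most $N$. ∎

Proposition 8 places no restriction on a map with dense range. The next result covers such maps too.

**Proposition 9** *Suppose $\Phi z=x_0+Az$ is a continuous affine map from a Banach space $Z$ to $X$, that $A\ne0$, and that $f\circ\Phi$ is proper. If $T_\Phi$ is not meagre in the graph $\mathcal G$ of $\partial(f\circ\Phi)$, then the range of $A$ has finite codimension.*

**Proof.** By Proposition 7 the sets $\mathcal G_n:=\{(z,T_\Phi z)\mid\Phi z\in D_n\}$ are closed. Their union is $T_\Phi$, so some $\mathcal G_n$ has nonempty interior $\mathcal U$ in $\mathcal G$.

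We may assume that $A$ is injective. Indeed, write $\Phi=\tilde\Phi\circ\pi$, where $\pi:Z\to Z/\ker A$ is the quotient map. Then $\partial(f\circ\Phi)(z)=\pi^*\partial(f\circ\tilde\Phi)(\pi z)$. As $\pi$ is open and $\pi^*$ is an isometry, the set $\mathcal G_n$ belonging to $\tilde\Phi$ also has nonempty interior.

*Step 1: a path.* Let $U$ be the projection of $\mathcal U$ on $Z$. Above each $z\in U$ lies exactly one point of $\mathcal U$, namely $(z,T_\Phi z)$. For $z\in U$ put $h(z):=E^*T\Phi z$. Then $h$ is norm-to-weak\* continuous, and

$$\|h(z)\|\le n,\qquad\Phi z=E\nabla g(h(z)).$$

In particular $h$ is injective. By Lemma 3, $\mathcal U$ has no isolated point, so by Lemma 2 there is a nonconstant path in $U$. Let $i$ be the least index such that $L_i\circ h$ is nonconstant along *some* path in $U$, and fix such a path $\zeta$.

*Step 2: the kernel of $A^*$.* Let $K$ be the closed convex hull of the differences $\zeta(s)-\zeta(s')$. It is compact. Apply Lemma 5 to $h(\zeta([0,1]))$ and put $X_N:=\operatorname{span}\{e_1,\dots,e_N\}$. We obtain

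$$\sup_m\varepsilon_m2^{-mi}|\langle e_m,x^*\rangle|\le4\max_{k\in K}\langle Ak,x^*\rangle\qquad\text{for all }x^*\in X_N^\perp.\tag{12}$$

Thus $\ker A^*\cap X_N^\perp=\{0\}$, and $\dim\ker A^*\le N$. It remains to prove that the range of $A$ is closed.

*Step 3: a nearly finite-dimensional neighbourhood.* Let $I$ be the interval of values of $L_i\circ h\circ\zeta$. Choose $z_0$ on the path with $L_ih(z_0)\in\operatorname{int}I$, and put $z_0^*:=T_\Phi z_0$. Let $\mathcal V$ be the closed ball in $\mathcal G$ of radius $4r$ about $(z_0,z_0^*)$. By Lemma 2 and continuity, we can fix $r>0$ so small that $\mathcal V\subseteq\mathcal U$ and, for each $(z,z^*)\in\mathcal V$,

* $z$ is joined to $z_0$ by a path in $U$, and
* $L_ih(z)\in I$.

Take $(z,z^*)\in\mathcal V$ and choose $s$ with $L_ih(z)=L_ih(\zeta(s))$. By the minimality of $i$, we also have $L_jh(z)=L_jh(z_0)=L_jh(\zeta(s))$ for $j<i$. So the sums in (7) agree at $h(z)$ and $h(\zeta(s))$. For $x^*\in X_N^\perp$, (7) and (12) now give

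$$\langle A(z-\zeta(s)),x^*\rangle\le2(2n+3)\sum_{m>N}\varepsilon_m2^{-m(i+1)}|\langle e_m,x^*\rangle|\le c\max_{k\in K}\langle Ak,x^*\rangle,$$

where $c:=8(2n+3)$. The set $cA(K)+X_N$ is closed and convex, so by separation it contains $A(z-\zeta(s))$. Since $\zeta(s)-z_0\in K$,

$$z-z_0\in(c+1)K+A^{-1}(X_N)\qquad\text{for all }(z,z^*)\in\mathcal V.\tag{13}$$

Here $A^{-1}(X_N)$ is finite-dimensional, because $A$ is injective.

*Step 4: the range is closed.* Suppose it is not. Then there are unit vectors $y_k\in Z$ with $Ay_k\to0$. As $A$ is injective, no subsequence converges. We may therefore assume $\|y_k-y_l\|\ge3\theta$ for $k\ne l$, where $0<\theta<1$.

Put $\eta:=r\theta/4$. By (13) there is a finite-dimensional subspace $Z_1$ with

$$\operatorname{dist}(z-z_0,Z_1)\le\eta^2/r\qquad\text{for all }(z,z^*)\in\mathcal V.$$

Only finitely many $y_k$ lie within $\theta$ of $Z_1$, since their nearest points in $Z_1$ are bounded and $\theta$-separated. So for each large $k$ there is $v^*\in Z_1^\perp$ with $\|v^*\|=r$ and $\langle y_k,v^*\rangle\ge r\theta$.

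Lemma 3 supplies $(z,z^*)\in\mathcal V$ satisfying (4). By the choice of $Z_1$ we have $\langle z-z_0,v^*\rangle\le\eta^2$. Then (4) gives first $\|z-z_0\|\le2\eta$ and next $\|z^*-z_0^*-v^*\|\le3\eta$. Since $z^*-z_0^*=A^*(T\Phi z-T\Phi z_0)$,

$$r\theta\le\langle y_k,v^*\rangle\le3\eta+\langle y_k,z^*-z_0^*\rangle\le\tfrac34r\theta+2n\|Ay_k\|.$$

This is impossible for large $k$. ∎

We can now prove the main result.

**Theorem 10 (Composition)** *Let $X$ be an infinite-dimensional separable Banach space, and let $T=\partial f$ be given by (11). For every Banach space $Z$ and every nonconstant continuous affine map $\Phi z=x_0+Az$ from $Z$ to $X$, the following are equivalent.*

1. *$T_\Phi$ is maximal monotone.*
2. *$f\circ\Phi$ is proper and $\partial(f\circ\Phi)=T_\Phi$.*
3. *$f\circ\Phi$ is proper and $T_\Phi$ is not meagre in the graph of $\partial(f\circ\Phi)$.*
4. *The range of $A$ has finite codimension.*
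5. *$0\in\operatorname{core}(\operatorname{co}\operatorname{dom}T-\Phi(Z))$.*

**Proof.** A maximal monotone operator has nonempty graph, and $T_\Phi\subseteq\partial(f\circ\Phi)$, so 1 implies 2. Baire's theorem shows that 2 implies 3, and Proposition 9 that 3 implies 4.

Under 4, the image of $\operatorname{co}D$ in the finite-dimensional space $X/\operatorname{range}A$ is convex and dense, so it is the whole space. Hence $\operatorname{co}D-\Phi(Z)=X$, which gives 5. Finally, 5 implies 1 by (2) and the maximality of subdifferentials. ∎

The implications from 4 to 5 to 1 hold for every densely defined subdifferential. So among these operators, $T$ has the smallest possible class of nonconstant maps with maximal composition. Condition 3 adds that when the chain rule fails for $f$, it recovers only a meagre part of the graph.

There is a corresponding restriction on sums.

**Corollary 11 (Sums)** *Let $X$ and $T$ be as in Theorem 10 and let $M$ be monotone on $X$. Suppose that $M$ is the subdifferential of a proper lower semicontinuous convex function, or that $X$ is a Hilbert space. If $T+M$ is maximal, then $\operatorname{dom}M$ is a single point or its closed affine hull has finite codimension.*

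*If $Y$ is a closed affine subspace with more than one point and $N_Y$ is its normal cone operator, then $T+N_Y$ is maximal exactly when $Y$ has finite codimension.*

**Proof.** The set $\operatorname{dom}(T+M)=D\cap\operatorname{dom}M$ is connected. For $M=\partial k$ this follows from Lemma 2, since maximality gives $T+M=\partial(f+k)$. In Hilbert space the set is the range of the resolvent [4].

If this set has more than one point, apply Proposition 8. If it is $\{x\}$, maximality forces $Tx+M(x)=X^*$. Then $M(x)=X^*$, and monotonicity gives $\operatorname{dom}M=\{x\}$.

It remains to treat $Y$ of finite codimension. Let $\delta_Y$ be its indicator function. Condition 2 of Theorem 10, applied to the translation of $Y-Y$ onto $Y$, gives $T+N_Y=\partial(f+\delta_Y)$, which is maximal. ∎

**Remark 12** A routine separable reduction shows that no subdifferential on a nonseparable space $X$ satisfies Theorem 10. Let $\varphi$ be proper, lower semicontinuous and convex on $X$. For large integers $n$, the function $\varphi_n(y):=\inf_x\{\varphi(x)+n\|x-y\|\}$ is finite, convex and Lipschitz. By repeatedly adjoining minimizing sequences for a countable dense set of $y$, we obtain a closed separable subspace $Y\ne\{0\}$ such that, for $y\in Y$, these infima may be taken over $Y$.

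If $y^*\in\partial(\varphi|_Y)(y)$ and $n\ge\|y^*\|$ is large, then $\varphi_n(y)=\varphi(y)$ and $y^*\in\partial(\varphi_n|_Y)(y)$. By the Hahn–Banach theorem, $y^*$ extends to an element of $\partial\varphi_n(y)\subseteq\partial\varphi(y)$. So $(\partial\varphi)_Y$ is maximal, although $Y$ has infinite codimension.

## 6 Relaxed Sections

For the operator of Section 5, relaxation restores maximality in finite dimensions, but the relaxed and ordinary sections then differ. Hence [6, Prop. 34] fails on every finite-dimensional subspace that meets the domain.

**Proposition 13** *Let $T$ be given by (11), and let $Y$ be a subspace of finite dimension $n$ that meets $D$. Then $T_Y$ has at most $n$ points, while $Q_Y(T)=\partial(f|_Y)$ is maximal and has infinitely many.*

**Proof.** The first assertion follows from Proposition 7, which also shows that $0\notin D$, so $n\ge1$. The function $y^*\mapsto\inf\{G(x^*)\mid x^*|_Y=y^*\}$ is convex, and it is finite because $Y$ meets $\operatorname{dom}f$. It is therefore continuous. Its conjugate is $f|_Y$, so it equals $(f|_Y)^*$.

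Since $\mathcal F_T(y,x^*)\le f(y)+G(x^*)$, we obtain $\partial(f|_Y)\subseteq Q_Y(T)$. Equality follows from maximality, and the graph is infinite by Lemma 3. ∎

Our last example shows that relaxation may add nothing at all. It combines two known devices. One is a skew differential operator, of the kind used to study Fitzpatrick functions in [1]. The other is the linear independence of exponential vectors in Fock space [12].

**Theorem 14 (Relaxed Sections)** *On infinite-dimensional separable Hilbert space there is a single-valued maximal monotone operator $M$, with dense and linearly independent domain, such that $Q_Y(M)=M_Y$ for every closed subspace $Y$. In particular, if $1\le\dim Y=n<\infty$, then $Q_Y(M)$ has at most $n$ points and is not maximal.*

**Proof.** Let $W:=L^2((0,\infty);\ell^2)$, with inner product $(\cdot,\cdot)$ and norm $|\cdot|$. Let $V:=H_0^1((0,\infty);\ell^2)$, with $\|h\|_V^2:=|h|^2+|h'|^2$. We work on the Hilbert space $X:=V^*$, so that $X^*=V\subseteq W\subseteq X$.

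Put $\Lambda h:=h-h'$. Since $(h',h)=0$ on $V$,

$$(\Lambda h,h)=|h|^2,\qquad|\Lambda h|=\|h\|_V.$$

Integration by parts shows that $\Lambda V$ is orthogonal in $W$ to the closed infinite-dimensional subspace $W_0:=\{t\mapsto e^{-t}a\mid a\in\ell^2\}$. Identify $W_0$ isometrically with the separable Hilbert space $\bigoplus_{m\ge0}W^{\otimes m}$, and define

$$\Psi:W\to W_0,\qquad\Psi h:=\tfrac12e^{-|h|^2/2}\sum_{m\ge0}\frac{h^{\otimes m}}{\sqrt{m!}}.$$

Then $(\Psi h,\Psi k)=\frac14e^{-|h-k|^2/2}$, and so $|\Psi h-\Psi k|\le\frac12|h-k|$.

The values of $\Psi$ at distinct points $h_j$ are linearly independent. Indeed, choose $k$ so that the numbers $(h_j,k)$ are distinct. Pairing a relation $\sum_jc_j\Psi h_j=0$ with $\Psi(tk)$ gives $\sum_jc_je^{-|h_j|^2/2}e^{t(h_j,k)}=0$ for all real $t$, whence all $c_j=0$.

Let $\Theta:=\Lambda+\Psi:V\to W$. This map is continuous, and

$$\tfrac12|h-k|^2\le(\Theta h-\Theta k,h-k)\le\tfrac32|h-k|^2,\qquad|\Theta h-\Theta k|\ge\|h-k\|_V.\tag{14}$$

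The last inequality uses $\Lambda V\perp W_0$. As a continuous monotone map defined on all of $V$, the operator $\Theta:V\to V^*$ is maximal. Hence $M:=\Theta^{-1}$ is maximal monotone on $X$, and it is single-valued by (14).

The domain of $M$ is linearly independent, because the projection of $\Theta h$ on $W_0$ is $\Psi h$. Its closure in $X$ is convex [4, Thm 2.2]. It lies in no closed half-space, since $(\Theta(th),h)\to\infty$ as $t\to\infty$ for $h\ne0$. So the domain is dense.

Now suppose $\mathcal F_M(x,h)\le\langle x,h\rangle+\varepsilon$. Testing against $(\Theta(h+d),h+d)\in M$ and using (14), we obtain

$$\langle x-\Theta h,d\rangle-\tfrac32|d|^2\le\varepsilon\qquad\text{for all }d\in V.$$

Scaling $d$ gives $|\langle x-\Theta h,d\rangle|\le\sqrt{6\varepsilon}\,|d|$. That is,

$$x\in W\quad\text{and}\quad|x-\Theta h|\le\sqrt{6\varepsilon}.\tag{15}$$

Finally, let $(y,y^*)\in Q_Y(M)$. There are $h_j\in V=X^*$ with $h_j|_Y=y^*$ and $\mathcal F_M(y,h_j)-\langle y,h_j\rangle\to0$. By (15), $\Theta h_j\to y$ in $W$. By (14), $h_j$ converges in $V$ to some $h$. Then $\Theta h=y$ and $h|_Y=y^*$, so $(y,y^*)\in M_Y$.

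Thus $Q_Y(M)=M_Y$. This set has at most $n$ points when $\dim Y=n$, whereas a maximal monotone graph on a nonzero Euclidean space is infinite by Minty's theorem [4]. ∎

For this $M$, with the other summand zero, the conclusion of [6, Thm 33] fails on every nonzero finite-dimensional subspace.

## References

[1] H. H. Bauschke, X. Wang and L. Yao, Examples of discontinuous maximal monotone linear operators and the solution to a recent problem posed by B. F. Svaiter, *J. Math. Anal. Appl.* 370 (2010), 224–241.

[2] J. M. Borwein, Maximal monotonicity via convex analysis, *J. Convex Anal.* 13 (2006), 561–586.

[3] R. I. Boţ, Failure of Rockafellar's sum conjecture via an explicit non-(FPV) operator, arXiv:2609.13906 (2026).

[4] H. Brézis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, 1973.

[5] B. Ćurgus and A. Dijksma, Compressions of linear relations in Krein spaces, arXiv:2611.07299 (2026).

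[6] A. C. Eberhard and J. M. Borwein, Maximality of monotone operators in general Banach space, preprint, September 13, 2006.

[7] P. G. Georgiev, Parametric Borwein–Preiss variational principle and applications, *Proc. Amer. Math. Soc.* 133 (2005), 3211–3225.

[8] W. Hurewicz and H. Wallman, *Dimension Theory*, Princeton University Press, 1941.

[9] L. Kuipers and H. Niederreiter, *Uniform Distribution of Sequences*, Wiley, 1974.

[10] J. Lindenstrauss and L. Tzafriri, *Classical Banach Spaces I*, Springer, 1977.

[11] M. Martín, A Banach space whose set of norm-attaining functionals is algebraically trivial, *J. Funct. Anal.* 288 (2025).

[12] K. R. Parthasarathy, *An Introduction to Quantum Stochastic Calculus*, Birkhäuser, 1992.

[13] R. R. Phelps, *Convex Functions, Monotone Operators and Differentiability*, 2nd ed., Lecture Notes in Mathematics 1364, Springer, 1993.

[14] C. J. Read, Banach spaces with no proximinal subspaces of codimension 2, *Israel J. Math.* 223 (2018), 493–504.

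[15] M. Rmoutil, Norm-attaining functionals and proximinal subspaces, arXiv:1503.06112 (2015).

[16] R. T. Rockafellar, On the maximality of sums of nonlinear monotone operators, *Trans. Amer. Math. Soc.* 149 (1970), 75–88.

[17] L. Veselý, A parametric smooth variational principle and support properties of convex sets and functions, *J. Math. Anal. Appl.* 350 (2009), 550–561.

[18] W. Yang, Nonmaximal sums of maximally monotone operators under Rockafellar's constraint qualification, arXiv:2609.10487 (2026).

[19] C. Zălinescu, *Convex Analysis in General Vector Spaces*, World Scientific, 2002.
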